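\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[algoruled,vlined]{algorithm2e}
\SetKwInput{KwPara}{Parameters}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Resolution limits for Lipschitz sparsity patterns in multiple measurements -- The critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple measurement vector (MMV) problem the active atom often moves from one sensor to the next. A natural model lets its parameter be a Lipschitz function of the sensor position. We ask how much noise this structure can compensate. The sensors fill a $d$-dimensional grid and the parameters a $k$-dimensional grid, both of side $n$. The dictionary is well conditioned, the noise is standard Gaussian, and every sensor sees the pattern with a positive amplitude of at least $\mu$, where $\mu$ is small.

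Our main result concerns the critical case $d=k\geq2$. On large grids the best possible localization error is $\exp(\mu^{-4/k+o(1)})$ as $\mu\to0$, and the threshold for detecting a pattern is $\mu=(\log n)^{-k/4}$ up to a power of $\log\log n$. For $d>k$ the error on large grids is of order $\mu^{-2/(d-k)}$, while for $d<k$ it has the trivial order $n$. The upper bounds are attained in polynomial time, also for a bounded number of patterns that may cross. The critical lower bound rests on a new random map which has slope nearly $J^{-1/2}$, in the sense of volume, at each of $J$ scales and is nevertheless Lipschitz with a constant independent of $J$.
\end{abstract}

\section{Introduction}

Many sparse recovery problems come with a whole family of related measurements. Given a dictionary $\ul D$, one observes
\begin{align}\label{eq:model}
\ul B=\ul D\,\ul X+\ul W,
\end{align}
where each column belongs to one sensor, the columns of $\ul X$ are sparse and $\ul W$ is noise. Classical MMV methods assume that all columns have the same support \cite{Cotter05,Tropp06}. This fails in ultrasonic testing, seismic exploration or meteorology, where an event reaches different sensors at different times. Bo{\ss}mann \cite{Bossmann17} therefore placed the sensors in a \emph{measurement space} and the atoms in a \emph{parameter space}, and modeled the support as a union of graphs of Lipschitz maps between the two. His algorithm GM-OMP extracts such patterns one at a time. The model was developed further in \cite{Bossmann22}.

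The purpose of a joint model is to recover what a single column cannot reveal. The guarantees in \cite{Bossmann17} do not yet show this, since they build on the recovery condition for each column. We thus consider signals that lie far below the noise in every column. Can enough sensors make up for this, and how accurately can the pattern then be located? We will see that the answer is governed by the dimension $d$ of the measurement space and the dimension $k$ of the parameter space.

Earlier results mostly concern paths, i.e., $d=1$. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ08} showed that a planar path with known origin, length $n$ and amplitude $\mu$ is detectable if $\mu\gg(\log n)^{-1/2}$ and undetectable if $\mu\ll(\log n)^{-1}(\log\log n)^{-1/2}$. Chatterjee and Zeitouni \cite{CZ18} removed the assumption on the origin. In three or more dimensions, a path with vanishing amplitude cannot be detected \cite{ACHZ08}. These lower bounds use the unpredictable paths of \cite{BPP98,HM98}, which are analyzed along their time axis. For smooth surfaces, scan tests are studied in \cite{ACD11,AEL10}. The nonparametric lower bound for thin clusters in \cite{ACD11}, however, covers only curves, and its authors point out that they cannot extend the method to surfaces.

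We determine the order of the localization error for all $d\neq k$ and its stretched exponential rate for all $d=k\geq2$. The planar case $d=k=1$ is not treated here. The role of the dimensions is easy to guess. A box of side $r$ contains $r^d$ signal entries and $r^{d+k}$ noise entries, so its sum has signal-to-noise ratio $\mu r^{(d-k)/2}$. For $d=k$ this is the same at every scale, and the answer depends on how rough a Lipschitz map can be at $J$ scales simultaneously. This case occurs, e.g., when a planar network records the time and the duration of an event, as in the meteorological example of \cite{Bossmann17}.

A square function estimate in the spirit of Dorronsoro \cite{Dorronsoro85} shows that at one of $J$ scales the map is affine up to a relative error $J^{-1/2}$. Together with chains of affine pieces, an idea from \cite{ADH06,AEL10}, this gives our algorithm. The main work is to show that no method is essentially better. The known unpredictable paths add independent layers whose slopes are \emph{summable} \cite{HM98}, and for their predictability profile this condition is necessary \cite{Hoffman98}. It allows slope $1/J$ per scale, whereas we need $J^{-1/2}$. We show that for $d=k\geq2$ one can essentially reach \emph{square} summability. As in Nash's construction of isometric embeddings \cite{Nash54}, each layer is adapted to the previous ones such that its first order effect vanishes. Here this is done with divergence-free perturbations in anisotropic frames, which preserve a high Schatten norm of the gradient to first order. The time axis is replaced by a form of local nondeterminism \cite{Berman73}.

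The next section states the results and analyzes the algorithm. The lower bounds are proved in the third section.

\section{The Algorithm}

In this section we first define the feasible patterns and state our results. The second subsection describes the algorithm, and the third one proves the upper bounds.

\subsection{Feasible patterns and resolution}

Let $[n]=\{1,\ldots,n\}$ with $n\geq2$. The columns of $\ul X$ are indexed by sensors $x\in[n]^d$ and its rows by parameters $p\in[n]^k$. All matrices are real and $\ul W$ has independent standard normal entries. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. We assume
\begin{align*}
D_-|v|\leq|\ul Dv|\leq D_+|v|\qquad\text{for all }v,
\end{align*}
with fixed $D_\pm>0$. This holds for orthonormal bases and for convolution with a Gauss kernel of fixed width.

Fix $\gamma\in\N$. A \emph{pattern} is a map $f:[n]^d\to[n]^k$ with $|f(x)-f(x')|_\infty\leq\gamma|x-x'|_\infty$. These are the feasible patterns of \cite{Bossmann17} that are visible at all sensors. A matrix $\ul X$ is \emph{$L$-feasible} if its support is the union of the graphs of $L$ patterns and its non-zero entries obey one of two amplitude models:
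\begin{itemize}
\item \emph{Positive amplitudes:} all of them are at least $\mu$. We set $\lambda=\mu^2$.
\item \emph{Unknown signs:} all of them are at least $\mu$ in modulus. We set $\lambda=\mu^4$.
\end{itemize}
The amplitude model, $\mu$ and $\gamma$ are known. Positive constants $c,C$ depend only on $d,k,\gamma,D_\pm$ and may change from line to line.

\begin{defi}
The \emph{resolution} $R=R(n,\mu)$ is the least integer $R\geq1$ for which there is a possibly randomized estimator $\hat f$, computed from $\ul B$, with $\Pr(|\hat f(x)-f(x)|_\infty\leq R)\geq3/4$ for every sensor $x$ and every $1$-feasible $\ul X$ with pattern $f$.
\end{defi}

\begin{thm}\label{thm:main}
There is a constant $\mu_0\in(0,1/2)$ such that the following holds for all $n\geq2$ and $0<\mu\leq\mu_0$.
\begin{enumerate}
\item If $d=k\geq2$, then
\begin{align*}
c\min\Big\{n,\exp\Big(\frac{c\,\lambda^{-2/k}}{\log^6(1/\lambda)}\Big)\Big\}\leq R\leq\min\big\{n,\exp(C\lambda^{-2/k})\big\}.
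\end{align*}
\item If $d>k$, then $c\min\{n,\lambda^{-1/(d-k)}\}\leq R\leq C\min\{n,\lambda^{-1/(d-k)}\}$.
\item If $d<k$, then $cn\leq R\leq n$.
\end{enumerate}
For $\mu\geq C$ we have $R\leq C$ in all dimensions.
\end{thm}

The same proofs give the critical detection threshold. The \emph{risk} of a test is its false alarm probability for $\ul X=0$ plus its largest probability of missing a $1$-feasible $\ul X$.

\begin{thm}\label{thm:detect}
Let $d=k\geq2$, $n\to\infty$ and $\mu=\mu_n\leq\mu_0$. If $\lambda\geq C(\log n)^{-k/2}$, there is a polynomial time test whose risk tends to $0$. If $\lambda\leq c(\log n)^{-k/2}(\log\log n)^{-2k-2}$, every test has risk at least $1-o(1)$.
\end{thm}

The upper bounds of Theorem \ref{thm:main} extend to several patterns. No separation condition is needed, and $L$ need not be known.

\begin{thm}\label{thm:track}
For $\mu\leq\mu_0$ let $r_*=\exp(C\lambda^{-2/k})$ if $d=k\geq2$ and $r_*=C\lambda^{-1/(d-k)}$ if $d>k$. For $\mu\geq C$ and arbitrary $d,k$ let $r_*=C$. Given a sensor $x$ and $t\in\N$, one can compute in polynomial time a set $\hat S\subseteq[n]^k$ with the following property. If $\ul X$ is $L$-feasible with patterns $f_1,\ldots,f_L$, then with probability at least $1-Le^{-t}$ the Hausdorff distance between $\hat S$ and $\{f_1(x),\ldots,f_L(x)\}$ is at most $tr_*$.
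\end{thm}

\begin{rmk}
It suffices to treat the data $\ul Y=\ul X+\ul W$. Indeed, with the pseudoinverse $\ul D^\dagger$, the matrix $D_-\ul D^\dagger\ul B$ equals $D_-\ul X$ plus Gaussian noise of covariance at most the identity. Adding independent noise makes the covariance equal to the identity. Conversely, we can simulate (\ref{eq:model}) from $D_+\ul X$ plus white noise by applying $\ul D/D_+$ and adding noise. Both reductions change $\mu$ by a constant factor. From now on $\ul D$ is the identity.
\end{rmk}

\subsection{Local tests and tracking}

For positive amplitudes let $Z(p,x)$ be the sign of $\ul Y_{p,x}$. For unknown signs let it be the sign of $|\ul Y_{p,x}|-y_0$, where $y_0$ is the median of the modulus of a standard normal variable. Set $Z(p,x)=0$ for $p\notin[n]^k$. These variables are independent. They have mean zero outside the support of $\ul X$. For $\mu\leq1$ their mean on the support is at least $\theta=c\sqrt\lambda$.

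A \emph{box of scale $r$} is a set $\Pi(q)\times Q$, where $Q\subseteq[n]^d$ is a cube of $r^d$ sensors, $q\in\Z^k$ and
\begin{align*}
\Pi(q)=\{p\in\Z^k\ |\ |p-rq|_\infty\leq(\gamma+1)r\}.
\end{align*}
It is \emph{empty} if $\ul X$ vanishes on it, and \emph{crossed} if it contains the graph over $Q$ of one of the patterns. A \emph{$\delta$-test} uses only the data in the box. It raises an alarm with probability at most $\delta$ if the box is empty, and with probability at least $1-\delta$ if it is crossed. A \emph{chain} is a sequence $q_1,\ldots,q_\ell\in\Z^k$ with $|q_{i+1}-q_i|_\infty\leq\gamma+1$. Alg. \ref{alg:track} accepts a parameter if chains with many alarms start from it. Rounding is understood coordinatewise.

\begin{algorithm}
\KwData{$\ul Y$, a sensor $x$}
\KwPara{$t$, $r$, a $\delta$-test of scale $r$}
Set $K=\lfloor n/(2r)\rfloor$ and choose disjoint adjacent cubes $Q_1\ni x,Q_2,\ldots,Q_K$ of side $r$ along the first axis\;
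\For{$p\in[n]^k$}{
Put $p$ into $\hat S$ if for every $\ell$ with $t\leq\ell\leq K$ there is a chain $q_1=\lfloor p/r\rfloor,\ldots,q_\ell$ such that at least $\ell/2$ of the boxes $\Pi(q_i)\times Q_i$ raise an alarm\;
}
\caption{Pattern tracking}\label{alg:track}
\end{algorithm}

The largest number of alarms on a chain of given start and length is found by dynamic programming. Thus the algorithm runs in polynomial time whenever the test does.

\subsection{Theoretical results}

We first construct the tests.

\begin{lem}\label{lem:test}
Let $\delta>0$ and allow $C$ to depend on $\delta$. A $\delta$-test of scale $r$ with running time polynomial in $r$ exists in each of the following cases:
(a) $r=1$ and $\mu\geq C$;
(b) $d>k$, $\mu\leq1$ and $\lambda r^{d-k}\geq C$;
(c) $d=k$, $\mu\leq1$, $r=2^J$ and $\lambda J^{k/2}\geq C$.
In case (c), the error probabilities tend to $0$ as $J\to\infty$ for a fixed large $C$.
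\end{lem}
\begin{IEEEproof}
In case (a), raise an alarm if an entry of the box exceeds $\mu/2$ in modulus. In case (b), compare the sum of $Z$ over the box with $\theta r^d/2$. By Hoeffding's inequality both errors are at most $\exp(-c\lambda r^{d-k})$.

In case (c), $J$ is large. Translate the box such that $Q=\{0,\ldots,r-1\}^k$ and $q=0$, and set $\beta=J^{-1/2}$. For a power of two $\rho\in[r^{1/3},r^{2/3}]$, tile $[0,r)^k$ by $N=(r/\rho)^k$ cubes $Q_1,\ldots,Q_N$ of side $\rho$, ordered such that consecutive cubes are adjacent. Consider the group of affine maps
\begin{align*}
\mathcal L=\{x\mapsto\beta(\rho v+Mx)\ |\ v\in\Z^k,\ M\in\Z^{k\times k}\}
\end{align*}
with the norms $\|A\|_i=\sup_{Q_i}|A|/(\beta\rho)$. We call $A_1,\ldots,A_N\in\mathcal L$ \emph{admissible} if
\begin{align*}
\|A_1\|_1\leq r^2,\qquad\sum_{i\geq2}\big\lceil\|A_i-A_{i-1}\|_i\big\rceil\leq C_1N.
\end{align*}
Its \emph{tube} consists of the points $(p,x)$ of the box with $|p-A_i(x)|\leq C_1\beta\rho$, where $x\in Q_i$. The constant $C_1$ is fixed below. We raise an alarm if, for some $\rho$, the sum of $Z$ over an admissible tube is at least $\theta r^k/4$. This is decided by dynamic programming over $i$, with $A_i$ and the used part of the budget $C_1N$ as state. There are polynomially many states.

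At most $(C(j+1))^{k^2+k}\leq Ce^j$ elements of $\mathcal L$ satisfy $\|A\|_i\leq j$, and there are at most $e^{CN}$ ways to distribute the budget. As $N\geq r^{k/3}$, the number of admissible sequences is at most $e^{CN}$. A tube has at most $Cr^k(\beta\rho)^k$ points. By Hoeffding's inequality, its sum deviates from its mean by $\theta r^k/4$ or more with probability at most $2\exp(-c\lambda J^{k/2}N)$. For large $\lambda J^{k/2}$, an empty box therefore raises an alarm with probability at most $2J\exp(-r^{k/3})$. The same bound holds for missing a crossed box, once we find an admissible tube that contains half of the graph.

Extend the pattern from $Q$ to a $C$-Lipschitz map $u:\R^k\to\R^k$ supported in a cube of side $3r$. Define $u_\rho$ by $\hat u_\rho(\xi)=e^{-\rho^2|\xi|^2}\hat u(\xi)$. Summing over all powers of two, Plancherel's theorem gives
\begin{align*}
\sum_\rho\big(\rho^{-2}\|u-u_\rho\|_2^2+\rho^2\|\nabla^2u_\rho\|_2^2\big)\leq C\|\nabla u\|_2^2\leq Cr^k.
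\end{align*}
Hence one term with $\rho\in[r^{1/3},r^{2/3}]$ is at most $C\beta^2r^k$. Let $A_i$ be the affine map for which $u_\rho-A_i$ and its gradient have mean zero on the tripled cube $3Q_i$. Its slope is bounded and $|A_i|\leq Cr$ on $3Q_i$. Round it to an element of $\mathcal L$, which changes it by at most $C\beta\rho$ on $3Q_i$. Two applications of Poincar\'e's inequality yield
\begin{align}\label{eq:flat}
\sum_i\int_{3Q_i}|u-A_i|^2\leq C(\beta\rho)^2r^k.
\end{align}
Since $Q_i\subseteq3Q_{i-1}$ and all norms on affine maps are equivalent, we obtain $\sum_i\|A_i-A_{i-1}\|_i^2\leq CN$. So the sequence is admissible for large $C_1$. Moreover, $u-A_i$ is $C$-Lipschitz and $\beta\rho\geq1$. Thus (\ref{eq:flat}) remains true when the integrals are replaced by sums over the sensors in $Q_i$. By Markov's inequality the tube contains half of the graph for large $C_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:track}]
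Run Alg. \ref{alg:track} with a small constant $\delta$ and the smallest scale $r$ provided by Lemma \ref{lem:test}. We show that the error is at most $Crt$. If $t>K$, every $p$ is accepted and $n<2rt$, so let $t\leq K$. The tests along a chain use different columns and are independent.

For each pattern $f_l$, evaluate $\lfloor f_l/r\rfloor$ at the translates of $x$ in $Q_1,\ldots,Q_K$. This gives a chain of crossed boxes. Hence $f_l(x)$ is rejected with probability at most $\sum_{\ell\geq t}(2\sqrt\delta)^\ell$.

For $q=\lfloor p/r\rfloor$ with $p\in[n]^k$ set
\begin{align*}
\ell(q)=\Big\lfloor\frac{\min_l|q-\lfloor f_l(x)/r\rfloor|_\infty}{4(\gamma+1)}\Big\rfloor\leq K.
\end{align*}
All boxes on a chain of length $\ell=\ell(q)$ starting at $q$ are empty. If $\ell\geq t$, then $q$ is accepted with probability at most $((2\gamma+3)^k\,2\sqrt\delta)^\ell$. At most $L(C\ell)^k$ vectors $q$ have $\ell(q)=\ell$. For small $\delta$ all these probabilities add up to at most $Le^{-t}$.
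\end{IEEEproof}

The upper bounds in Theorem \ref{thm:main} follow with $L=1$ and $t=2$. The first part of Theorem \ref{thm:detect} is Lemma \ref{lem:test}(c) for one box with $q=0$ and $n/2<r\leq n$.

\section{Lower Bounds}

We first reduce the lower bounds to the existence of random patterns that rarely meet a given map, and treat the simpler case $d\neq k$. The remaining three subsections are devoted to the critical case.

\subsection{Unpredictable patterns}

Let $N(f,g)$ be the number of sensors $x$ with $f(x)=g(x)$.

\begin{thm}\label{thm:overlap}
Let $r=2^J\leq n$ with an integer $J\geq C$, and set
\begin{align*}
\Theta=\begin{cases}
J^{k/2}(\log J)^{2k+2}&d=k\geq2,\\
r^{d-k}&d>k,\\
1&d<k.
\end{cases}
\end{align*}
There is a random pattern $f$ with $\gamma=1$ such that for every map $g:[n]^d\to\Z^k$ and all $0\leq\nu\leq c/\Theta$
\begin{align}\label{eq:overlap}
\E(1+\nu)^{N(f,g)}\leq\exp(C\nu n^dr^{-k}).
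\end{align}
\end{thm}

\begin{IEEEproof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:detect}]
Let $r$ be as in Theorem \ref{thm:overlap} and assume $\lambda\Theta\leq c$. Draw $f$ from that theorem, and give it the amplitudes $\mu$ or, for unknown signs, independent symmetric amplitudes $\pm\mu$. Let $\mathsf L_f$ be the likelihood ratio, given $f$, with respect to pure noise. Under pure noise, $\mathsf L_f\mathsf L_{f'}$ has mean $(1+\nu)^{N(f,f')}$, where $1+\nu$ is $e^{\mu^2}$ or $\cosh(\mu^2)$ respectively. In both cases $\nu\leq C\lambda$. By (\ref{eq:overlap}), the $\chi^2$-divergence of the mixture from pure noise is at most $\exp(C\lambda n^dr^{-k})-1$. In the situation of Theorem \ref{thm:detect} take $r>n/2$. Then the divergence tends to zero, and so does the total variation distance. This proves Theorem \ref{thm:detect}.

Now let $\hat f$ attain the resolution $R$. Besides $\ul Y$, draw a second data set $\ul Y'$, independent of $\ul Y$ given $f$, with signs $Z'$. Let $\E_1$ refer to this joint law and $\E_0$ to pure noise. By (\ref{eq:overlap}) with $(1+\nu)^2$ in place of $1+\nu$ and Jensen's inequality, the relative entropy of the first law with respect to the second is at most $C\lambda n^dr^{-k}$. Compute $\hat f$ from $\ul Y$ and set
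\begin{align*}
T=\sum_x\ \sum_{|p-\hat f(x)|_\infty\leq R}Z'(p,x).
\end{align*}
Then $\E_1T\geq\frac34\theta n^d$ and $\log\E_0e^{sT}\leq s^2n^d(2R+1)^k/2$. The variational inequality for the relative entropy gives
\begin{align*}
\tfrac34\theta s\leq C\lambda r^{-k}+\tfrac12s^2(2R+1)^k\qquad\text{for all }s>0.
\end{align*}
Optimizing over $s$ and using $\theta^2=c\lambda$, we get $R\geq cr$. It remains to choose the largest power of two $r\leq n$ with $\lambda\Theta\leq c$. If its exponent is too small for Theorem \ref{thm:overlap}, the claim follows from $R\geq1$. In the critical case the condition holds for $J\leq c\lambda^{-2/k}/\log^6(1/\lambda)$, because $(2k+2)\cdot2/k\leq6$.
\end{IEEEproof}

In both parts of the proof of Theorem \ref{thm:overlap} we expand
\begin{align}\label{eq:expand}
\E(1+\nu)^{N(f,g)}=\sum_{S\subseteq[n]^d}\nu^{|S|}\Pr(f=g\text{ on }S)
\end{align}
and use that, for $A\geq0$, $B>0$ and $0\leq zB\leq1/2$,
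\begin{align}\label{eq:series}
\sum_{q\geq0}\frac{z^q}{q!}\prod_{i=0}^{q-1}(A+iB)=(1-zB)^{-A/B}\leq e^{2zA}.
\end{align}

\subsection{Plateau fields and the case $d\neq k$}

Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|x|\leq1/4$ and $0$ for $|x|\geq1/2$. Fix a lattice $\Gamma\subset\R^d$ that comes within $1/8$ of every point. The \emph{plateau field} of scale $\rho$ is
\begin{align*}
h_\rho(x)=\rho\sum_{z\in\rho\Gamma}\xi_z\,\chi\big((x-z)/\rho\big),
\end{align*}
with independent $\xi_z$ uniform in $[-1,1]^k$. It is $C$-Lipschitz and bounded by $C\rho$. For every point $y$ there is a coefficient $\xi$ that enters as the constant $\rho\xi$ within distance $\rho/8$ of $y$ and has no effect at distance $\rho$ or more. We call it the \emph{coefficient of $y$ at scale $\rho$}. Different plateau fields are always independent, and $\sum_\rho$ runs over $\rho=1,2,4,\ldots,r$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:overlap} for $d\neq k$]
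Set
\begin{align*}
u=c\sum_\rho\big(\rho^{-1/(2k)}+(\rho/r)^{1/(2k)}\big)h_\rho,\qquad f=\lceil n/2\rceil+\lfloor u\rfloor.
\end{align*}
For small $c$ we have $|u|\leq r/4$, and $u$ is $1$-Lipschitz in the maximum norms. So $f$ is a pattern. Let $x\notin S$ and $\delta=\min\{r,\dist(x,S)\}$. Integrate over the coefficient of $x$ at the scale $\rho\in(\delta/2,\delta]$. This gives
\begin{align*}
\Pr(f=g\text{ on }S\cup\{x\})\leq C\delta^{-k}\min\{\delta,r/\delta\}^{1/2}\Pr(f=g\text{ on }S).
\end{align*}
The factor on the right, summed over $x$, is at most
\begin{align*}
Cn^dr^{-k}+C|S|\sum_{j=1}^rj^{d-1-k}\min\{j,r/j\}^{1/2}\leq Cn^dr^{-k}+C|S|\Theta.
\end{align*}
Induction on $|S|$, together with (\ref{eq:expand}) and (\ref{eq:series}), proves (\ref{eq:overlap}).
\end{IEEEproof}

\subsection{Frames and divergence-free perturbations}

From now on $d=k\geq2$. Let $m\geq2$ be an integer, later at most of order $\log J$. \emph{No constant depends on $m$.} We control the gradient $M$ of our map by the potential
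\begin{align*}
\Phi(M)=\tr(M^TM)^m.
\end{align*}
We look for localized perturbations that leave $\Phi$ unchanged to first order. The difficulty is that the derivative of $\Phi$ may be almost of rank one, which freezes one entry of the gradient. We make up for this by enlarging other entries.

For $M\neq0$ fix, measurably, a singular value decomposition $M=U\diag(\sigma_1,\ldots,\sigma_k)V^T$ with $\sigma_1\geq\dots\geq\sigma_k$. Set
\begin{align*}
\tau=\max\{\tfrac12,\sigma_2/\sigma_1\},\qquad\alpha=\tau^{m/2},\qquad E=\diag(\alpha,\alpha^{-1},\ldots,\alpha^{-1}).
\end{align*}
The \emph{frame} of $M$ consists of $A_M=UE$, $B_M=EV^T$ and the norms
\begin{align*}
|h|_M=|B_Mh|,\qquad\|\Delta\|_M=\|A_M^{-1}\Delta B_M^{-1}\|
\end{align*}
on vectors and matrices, where $\|\cdot\|$ is the operator norm. As $2^{-m/2}\leq\alpha\leq1$ and $k\geq2$,
\begin{align}\label{eq:det}
2^{-m/2}|h|\leq|h|_M\leq2^{m/2}|h|,\qquad|\det A_M\det B_M|\geq1.
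\end{align}
Two norms are \emph{$K$-equivalent} if their ratio lies in $[1/K,K]$. Two frames are $K$-equivalent if both of their norms are.

\begin{lem}\label{lem:frame}
There are constants $c_0>0$ and $\kappa\geq1$ with the following property. Let $b=c_02^{-m}/m$, $\Phi(M)\in[1/2,2]$ and $\|M'-M\|_M\leq b$.
\begin{enumerate}
\item The frames of $M$ and $M'$ are $\kappa$-equivalent.
\item $|D^2\Phi(M')[\Delta,\Delta']|\leq Cm^2\|\Delta\|_M\|\Delta'\|_M$ for all $\Delta,\Delta'$.
\item There is $T_M=\diag(t_1,\ldots,t_k)$ with $t_1=1$, $t_2\geq1$ and all $t_i\in[0,2]$, such that $\tr(T_MX)=0$ implies $|D\Phi(M)[A_MXB_M]|\leq Cm2^{-m}\|X\|$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Primed quantities belong to $M'$. We have $\sigma_1^{2m}\in[1/(2k),2]$. The matrix $\Delta_0=M'-M$ has operator norm at most $b\alpha^{-2}\leq c_0/m$, and no singular value moves by more. For small $c_0$ it follows that $(\sigma_1'/\sigma_1)^m$ and $\alpha'/\alpha$ are bounded above and below.

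1) If $\tau\geq1-1/m$, then $\alpha\geq1/2$ and both frames are $C$-equivalent to the standard one. Otherwise $\sigma_1^2-\sigma_i'^2\geq c/m$ for $i\geq2$. Let $u_i,v_i$ be the columns of $U,V$. The form of $E$ gives $|\Delta_0v_1|\leq b$ and $|\Delta_0^Tu_1|\leq b$. Therefore
\begin{align*}
|M'^TM'v_1-\sigma_1^2v_1|=|\sigma_1\Delta_0^Tu_1+M'^T\Delta_0v_1|\leq Cb.
\end{align*}
Taking the inner product with $v_i'$, we get $|\langle v_i',v_1\rangle|\leq Cmb\leq C\alpha^2$ for $i\geq2$. So the orthogonal matrix $V'^TV$ has off-diagonal entries of size $O(\alpha^2)$ in its first column, and hence also in its first row. The same holds for $U'^TU$. Consequently all entries of $B_{M'}B_M^{-1}=E'V'^TVE^{-1}$, of $A_{M'}^{-1}A_M=E'^{-1}U'^TUE$ and of their inverses are bounded.

2) By part 1 we may use the norm $\|\cdot\|_{M'}$, and we drop the primes on the singular values and the frame. In singular coordinates the second derivative is a sum of $2m(2m-1)$ traces. For arguments of norm one, each is bounded by $\sum_{i,j}\max\{\sigma_i,\sigma_j\}^{2m-2}E_{ii}^2E_{jj}^2$. If $i=1$ or $j=1$, then $E_{ii}E_{jj}\leq1$ and the summand is bounded. Otherwise it is at most $(\tau\sigma_1)^{2m-2}\tau^{-2m}\leq C$.

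3) We have
\begin{align*}
D\Phi(M)[A_MXB_M]=2m\sum_i\sigma_i^{2m-1}E_{ii}^2X_{ii}=2m\sigma_1^{2m-1}\tau^m\sum_i\tilde t_iX_{ii},
\end{align*}
where $\tilde t_1=1$ and $\tilde t_i=(\sigma_i/\sigma_1)^{2m-1}\tau^{-2m}\leq1/\tau$ for $i\geq2$. Set $t_2=1/\tau$ and $t_i=\tilde t_i$ otherwise. If $\tau=\sigma_2/\sigma_1$, then $t=\tilde t$ and the expression vanishes. If not, then $\tau^m=2^{-m}$.
\end{IEEEproof}

For a gradient, the condition in part 3 is a weighted divergence condition. It is compatible with localization.

\begin{lem}\label{lem:bump}
Let $T=T_M$, $|\xi|\leq1$, $\|H\|\leq1$ and $\tr(TH)=0$. There is a smooth map $\psi=\psi_{T,\xi,H}:\R^k\to\R^k$ with $\|\psi\|_{C^2}\leq C$ and $\tr(T\nabla\psi)=0$ that equals $\xi+Hx$ for $|x|\leq1/4$ and vanishes for $|x|\geq1/2$. If $H$ is uniform in the Frobenius unit ball of $T^\perp=\{H\ |\ \tr(TH)=0\}$, then $Hv$ has a density bounded by $C|v|^{-k}$ for every $v\neq0$.
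\end{lem}
\begin{IEEEproof}
Write $p(x)=\xi+Hx$. For $i\geq2$ let $P_i(x)=\int_0^{x_1}p_i(s,x_2,\ldots,x_k)\,ds$, and then subtract $t_2^{-1}\int_0^{x_2}p_1(0,s,x_3,\ldots,x_k)\,ds$ from $P_2$. Define
\begin{align*}
\psi_1=-\sum_{i\geq2}t_i\partial_i(\chi P_i),\qquad\psi_i=\partial_1(\chi P_i)\quad(i\geq2).
\end{align*}
Then $\sum_it_i\partial_i\psi_i=0$. For $|x|\leq1/4$ we have $\psi_i=p_i$ for $i\geq2$, and $\tr(TH)=0$ gives $\psi_1=H_{11}x_1+p_1(0,x_2,\ldots,x_k)=p_1$.

For unit vectors $v,w$, the projection of $wv^T$ onto $T^\perp$ has squared norm at least $1-\max_it_i^2/\sum_it_i^2\geq1/(4k)$, because $t_1,t_2\geq1$. So the linear map $H\mapsto Hv$ from $T^\perp$ to $\R^k$ has $k$ singular values bounded below. This implies the bound on the density.
\end{IEEEproof}

\subsection{The adaptive field}

Set $\Lambda=16\kappa^2$ and $a=c_1b$ with a small constant $c_1$. Let scales $\rho_0>\dots>\rho_{J'-1}>\rho_{J'}=0$ with $\rho_j\geq\Lambda\rho_{j+1}$ be given. We construct a random map $G=\sum_{j<J'}G_j$ layer by layer. Write
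\begin{align*}
M_j(x)=k^{-1/(2m)}I+\sum_{i<j}\nabla G_i(x),
\end{align*}
so that $\Phi(M_0)=1$. The subscript $j,x$ refers to the frame of $M_j(x)$. These frames will form a slowly varying metric in the sense of \cite[Sec.~1.4]{Hormander83}.

To keep the construction local, we prepare possible centers for all shapes in advance. Let $\mathcal N$ be a maximal family of inner product norms on $\R^k$ no two of which are $2$-equivalent. Every inner product norm is $2$-equivalent to a member of $\mathcal N$. It is $K$-equivalent to at most $C(K)$ members, by a linear change of variables and compactness. For $\fn\in\mathcal N$ let $\Gamma_\fn\subset\R^k$ be a maximal $(32\kappa)^{-1}$-separated set with respect to $\fn$.

An \emph{index} of layer $j$ is a pair $(\fn,z)$ with $z\in\rho_j\Gamma_\fn$. It is \emph{active} if $\fn$ is $2\kappa$-equivalent to $|\cdot|_{j,z}$. Each index carries two seeds, uniform in the unit balls of $\R^k$ and $\R^{k^2-1}$, and all seeds are independent. The first seed is $\xi$. The second is mapped to $H\in T_{j,z}^\perp$ by a linear isometry that depends measurably on $T_{j,z}$. The layer $G_j$ is the sum over all active indices of the \emph{bumps}
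\begin{align}\label{eq:bump}
x\mapsto a\rho_jA_{j,z}\,\psi_{T_{j,z},\xi,H}\big(B_{j,z}(x-z)/\rho_j\big).
\end{align}

\begin{lem}\label{lem:field}
There are constants $c_1,c_2>0$ such that for $J'\leq c_24^m$ the following holds for all values of the seeds, all $j<J'$ and all $x,x'$:
\begin{align}
&\Phi(M_j(x))\in[1/2,2],\qquad\|\nabla G_j(x)\|_{j,x}\leq b,\qquad|G_j(x)|\leq\rho_j,\label{eq:size}\\
&\|M_j(x')-M_j(x)\|_{j,x}\leq b\,|x'-x|_{j,x}/\rho_j\qquad\text{if }|x'-x|_{j,x}\leq\rho_j.\label{eq:slow}
\end{align}
Moreover, $G$ is $3$-Lipschitz.
\end{lem}
\begin{IEEEproof}
We prove (\ref{eq:slow}) and $|\Phi(M_j)-1|\leq Cj4^{-m}$ by induction. Both are clear for $j=0$, and for small $c_2$ the second keeps $\Phi$ in $[1/2,2]$. Assume both for $j$.

If the support of an active bump $(\fn,z)$ contains $x$, then $|x-z|_{j,z}\leq\rho_j/2$. By (\ref{eq:slow}) and Lemma \ref{lem:frame}, the frames at $x$ and $z$ are $\kappa$-equivalent. Thus $\fn$ is $2\kappa^2$-equivalent to $|\cdot|_{j,x}$ and $\fn(x-z)\leq\kappa\rho_j$. So at most $C$ bumps cover $x$. The gradient of (\ref{eq:bump}) is $aA_{j,z}(\nabla\psi)B_{j,z}$. Summing over the bumps that cover $x$ or $x'$, we obtain $|G_j(x)|\leq Ca2^{m/2}\rho_j$ and
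\begin{align*}
\|\nabla G_j(x)\|_{j,x}\leq Ca,\qquad\|\nabla G_j(x')-\nabla G_j(x)\|_{j,x}\leq Ca\,|x'-x|_{j,x}/\rho_j
\end{align*}
for $|x'-x|_{j,x}\leq\rho_j$. Choose $c_1$ such that $Ca\leq b$. Then (\ref{eq:size}) holds, and the frames $j,x$ and $j+1,x$ are $\kappa$-equivalent. If $|x'-x|_{j+1,x}\leq\rho_{j+1}$, then $|x'-x|_{j,x}\leq\rho_j$ and
\begin{align*}
\|M_{j+1}(x')-M_{j+1}(x)\|_{j+1,x}\leq2\kappa^2b\,|x'-x|_{j+1,x}/\rho_j.
\end{align*}
As $\Lambda\geq2\kappa^2$, this gives (\ref{eq:slow}) for the next layer.

Let $\Delta$ be the gradient at $x$ of a bump centered at $z$ that covers $x$. Part 3 of Lemma \ref{lem:frame} gives $|D\Phi(M_j(z))[\Delta]|\leq Cm2^{-m}a$. By part 2 and (\ref{eq:slow}), replacing $M_j(z)$ with $M_j(x)$ costs at most $Cm^2ba$. Taylor's formula and part 2 now yield
\begin{align*}
|\Phi(M_{j+1}(x))-\Phi(M_j(x))|\leq C(m2^{-m}a+m^2b^2)\leq C4^{-m}.
\end{align*}
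This completes the induction. Finally, $\|\nabla G\|\leq\|M_{J'}\|+\|M_0\|\leq3$.
\end{IEEEproof}

Thus $J'$ layers can have amplitude $a$ of order $1/(\sqrt{J'}\log J')$. Next, we describe the effect of a single seed.

Given $x$ and $j$, choose by a fixed measurable rule a norm $\fn\in\mathcal N$ that is $2$-equivalent to $|\cdot|_{j,x}$, and $z\in\rho_j\Gamma_\fn$ with $\fn(x-z)\leq\rho_j/(32\kappa)$. By (\ref{eq:slow}) this index is active and $|x-z|_{j,z}\leq\rho_j/16$. We call it the \emph{$j$-th bump of $x$} and define its \emph{cell}
\begin{align*}
\cC_j(x)=\{y\ |\ |y-z|_{j,z}<\rho_j\}.
\end{align*}
The index and its cell depend only on the layers before $j$. By (\ref{eq:det}),
\begin{align}\label{eq:cell}
\{y\ |\ |y-x|\leq2^{-m/2-1}\rho_j\}\subseteq\cC_j(x)\subseteq\{y\ |\ |y-x|\leq2^{m/2+1}\rho_j\}.
\end{align}

\begin{lem}\label{lem:local}
Change the seeds of one active index $(\fn,z)$ of layer $j$ and keep all other seeds. Then $G$ changes by at most $4\rho_j$, and it does not change where $|y-z|_{j,z}\geq\rho_j$. If only $\xi$ is changed, say to $\xi'$, then $G$ changes by exactly $a\rho_jA_{j,z}(\xi'-\xi)$ where $|y-z|_{j,z}\leq\rho_j/8$.
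\end{lem}
\begin{IEEEproof}
The first claim follows from $|G_i|\leq\rho_i$. Measure distances in the norm $|\cdot|_{j,z}/\rho_j$. The two versions of $M_{j+1}$ differ only on the ball $\Sigma$ of radius $1/2$ around $z$. If only $\xi$ is changed, we may take for $\Sigma$ the shell with radii $1/4$ and $1/2$.

An index of a layer $i>j$ can contribute differently only if the two versions of $M_i$ differ at its center $z'$. If $z'$ is within distance $1$ of $z$, then in both versions the frame $i,z'$ is $\kappa^{i-j+1}$-equivalent to the frame $j,z$. Hence the bump has radius at most $\kappa^{i-j+1}\Lambda^{j-i}\leq16^{j-i}$. By induction on $i$, all later layers differ only within distance $\sum_{l\geq1}16^{-l}<1/8$ of $\Sigma$. This proves the other two claims.
\end{IEEEproof}

\subsection{The overlap in the critical case}

One adaptive field has the right amplitude, but summing over its $J$ scales would lose a factor $J$. To avoid this we add fields with few, strong layers. They randomize the slope around points whose neighbors are many scales away.

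Let $J$ be large and let $P_0$ be the least power of two with $2^{P_0}\geq J^2$. We use the following independent adaptive fields:
\begin{itemize}
\item The \emph{main field} has the scales $r\Lambda^{-j}$, $0\leq j<2J$. We give it the period $P=1$.
\item For each power of two $P\in[P_0,J]$ there are three \emph{sparse fields} of period $P$. They share the scales $2^{lP}\in[1,r]$, $l\in\Z$, according to the residue of $l$ modulo $3$.
\end{itemize}
A field of period $P$ has at most $2J/P$ layers. We take the least $m\geq2$ with $c_24^m\geq2J/P$. Then
\begin{align}\label{eq:amp}
2^m\leq C\sqrt J,\qquad a\geq c\sqrt{P/J}\,/\log J.
\end{align}
With an additional plateau field $h_r'$ and a small constant $c_3$ set
\begin{align*}
u=c_3h_r'+\varepsilon\sum_\rho h_\rho+\omega\sum_{\text{fields}}G,\qquad\varepsilon=\frac{c_3}J,\quad\omega=\frac{c_3}{\log J}.
\end{align*}
All summands are independent. There are $O(\log J)$ adaptive fields, so $|u|\leq r/4$ and $u$ is $\frac12$-Lipschitz in the maximum norms. Let $\zeta_x$ be further independent variables, uniform in $[0,1)^k$. Then
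\begin{align*}
f(x)=\lceil n/2\rceil+\lfloor u(x+\zeta_x)\rfloor
\end{align*}
is a pattern with $\gamma=1$. The shifts $\zeta_x$ turn sums over sensors into integrals.

Given $g$, let $\tilde g$ equal $g(x)-\lceil n/2\rceil$ on each cube $x+[0,1)^k$, $x\in[n]^k$, and zero elsewhere. For a finite set $S\subset\R^k$ and $y\in S$ define the \emph{separation} and the \emph{tolerance}
\begin{align*}
s_y(S)=\min\{r,\dist(y,S\setminus\{y\})\},\qquad\eta_y(S)=\max\{1,\varepsilon s_y(S)\}.
\end{align*}
We work with the normalized indicators
\begin{align*}
I_y(\eta)=\eta^{-k}\,\mathbf 1\{|u(y)-\tilde g(y)|_\infty\leq\eta\},\qquad I_S=\prod_{y\in S}I_y(\eta_y(S)),\qquad F(S)=\E I_S.
\end{align*}
Note that \emph{adding a point $x$ to $S$ changes at most $C$ separations}. Indeed, if those of $y$ and $y'$ both change, then $yy'$ is the longest side of the triangle $xyy'$. So the angle at $x$ is at least $60^\circ$.

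Our first step shows that tolerances may be enlarged.

\begin{lem}\label{lem:coarse}
Let $y\in S$ and $1\leq\eta<\eta'\leq\eta_y(S)$. Let $\xi$ be the coefficient of $y$ in $h_\rho$, where $\rho\in(s_y(S)/2,s_y(S)]$. If $V\geq0$ is a function of the remaining random variables, then $\E[VI_y(\eta)]\leq2^k\E[VI_y(\eta')]$. In particular, $V$ may depend on $u$ at the other points of $S$.
\end{lem}
\begin{IEEEproof}
Given the remaining variables, the coordinates of $u(y)$ are independent and uniform in intervals of length $2\varepsilon\rho\geq\eta'$. Let $\varphi(\eta)\leq2\eta$ be the length of the part of such an interval within distance $\eta$ of a fixed point. If $\varphi(\eta)>0$, then
\begin{align*}
\varphi(\eta')\geq\min\{2\varepsilon\rho,\ \varphi(\eta)+\eta'-\eta\}\geq\varphi(\eta)\,\eta'/(2\eta).
\end{align*}
Multiply over the coordinates.
\end{IEEEproof}

The key estimate bounds the cost of one more point. For $0<\delta\leq s\leq r$ and $\ell=\log_2(s/\delta)$ set
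\begin{align*}
w(\delta,s)=C_2\cdot\begin{cases}
\delta^k&\delta<1,\\
J^{k/2}(\log J)^{2k+1}&\delta\geq1,\ \ell<4P_0,\\
(J/\ell)^{k/2}(\log J)^{2k}&\delta\geq1,\ \ell\geq4P_0.
\end{cases}
\end{align*}
We have $k\geq2$ and $P_0\leq C\log J$, and $\ell\leq J$ if $\delta\geq1$. Hence, for every $s$,
\begin{align}\label{eq:total}
\sum_{\delta\in2^\Z,\ \delta\leq s}w(\delta,s)\leq\Theta':=C\Theta.
\end{align}

\begin{lem}\label{lem:insert}
Let $S$ be finite and $\delta$-separated with $\delta\leq r$, and let $\Omega=\{x\ |\ \delta\leq\dist(x,S)<2\delta\}$. For a large constant $C_2$,
\begin{align*}
\int_\Omega F(S\cup\{x\})\,dx\leq F(S)\sum_{y\in S}w(\delta,s_y(S)).
\end{align*}
\end{lem}
\begin{IEEEproof}
Write $s_y=s_y(S)$ and $\eta_y=\eta_y(S)$. If $\delta<1$, bound the factor of $x$ by $1$ and restore the at most $C$ changed tolerances by Lemma \ref{lem:coarse}. This gives $F(S\cup\{x\})\leq CF(S)$, and $\vol\Omega\leq C\delta^k|S|$.

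Let $\delta\geq1$. We call $y\in S$ \emph{isolated} if $s_y\geq2^{4P_0}\delta$, and split $\Omega$ according to the nearest point of $S$.

\emph{Case 1: the nearest point is not isolated.} Let $\Omega'$ be this part of $\Omega$. We use the main field $G$. For $x\in\Omega'$ let $j=j(x)$ be the first layer whose cell $\cC_j(x)$ misses $S$. It exists by (\ref{eq:cell}). The event $j(x)=j$ and the $j$-th bump of $x$ are determined by the earlier layers. Condition on everything except the seed $\xi$ of this bump. By Lemma \ref{lem:local}, $u$ is then fixed on $S$, while $G(x)$ is uniform in an ellipsoid. By (\ref{eq:det}) its volume is at least $a^k\vol\cC_j(x)$. Integrate over $\xi$, and afterwards restore the changed tolerances by Lemma \ref{lem:coarse}. With $\phi(x)=1/\vol\cC_{j(x)}(x)$, which does not depend on the plateau fields, we get
\begin{align}\label{eq:case1}
F(S\cup\{x\})\leq C(\omega a)^{-k}\,\E[\phi(x)I_S].
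\end{align}

We claim that, for all values of the seeds, $\int_{\Omega'}\phi$ is at most $Cm$ times the number of non-isolated points. Where $j(x)=0$ we have $\phi(x)=Cr^{-k}$, which contributes at most $C$ per non-isolated point. If $j=j(x)\geq1$, there is $y\in S\cap\cC_{j-1}(x)$. By Lemmas \ref{lem:frame} and \ref{lem:field}, the frames of the cells $\cC_{j-1}(x)$ and $\cC_j(x)$ are $C$-equivalent to the frame $j-1,y$. So $x$ lies in the ellipsoid $|x-y|_{j-1,y}\leq C\rho_{j-1}$. Since $\rho_{j-1}=\Lambda\rho_j$, the value $\phi(x)$ is at most $C$ divided by the volume of this ellipsoid. Each pair $(j,y)$ therefore contributes at most $C$ to the integral. Further, (\ref{eq:cell}) and $\delta\leq\dist(x,S)<2\delta$ imply
\begin{align*}
c2^{-m/2}\delta\leq\rho_j\leq C2^{m/2}\delta,\qquad|x-y|\leq C2^m\delta.
\end{align*}
Thus only $Cm$ values of $j$ occur. Also, $y$ is either the nearest point to $x$ or lies within $C2^m\delta<2^{4P_0}\delta$ of it. In both cases $y$ is not isolated, which proves the claim. By (\ref{eq:amp}) and (\ref{eq:case1}), the integral over $\Omega'$ is at most $CJ^{k/2}(\log J)^{2k+1}F(S)$ per non-isolated point.

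\emph{Case 2: the nearest point $y$ is isolated.} In $S\cup\{x\}$ both $x$ and $y$ have the tolerance $\eta=\max\{1,\varepsilon|x-y|\}$, and $\eta<\eta_y/2=\varepsilon s_y/2$. At most $C$ other tolerances change, each by a factor of at most $2$. Let $I'=\prod_{y'\in S\setminus\{y\}}I_{y'}(\eta_{y'})$ and
\begin{align*}
\mathcal D=\{|u(x)-u(y)-\tilde g(x)+\tilde g(y)|_\infty\leq2\eta\}.
\end{align*}
The plateau coefficient in Lemma \ref{lem:coarse} moves $u(x)$ and $u(y)$ by the same vector, so it does not affect $\mathcal D$. Hence
\begin{align}\label{eq:case2}
F(S\cup\{x\})\leq C\eta^{-k}\,\E[I'I_y(\eta)\mathbf 1_{\mathcal D}]\leq C\eta^{-k}\,\E[I'I_y(\eta_y/2)\mathbf 1_{\mathcal D}].
\end{align}

Let $\ell=\log_2(s_y/\delta)$ and let $P$ be the power of two with $4P\leq\ell<8P$. One of the sparse fields $G$ of period $P$ has a scale $\rho_j\in[2^P\delta,2^{2P}\delta)$. Since $2^P\geq J^2$,
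\begin{align}\label{eq:gaps}
\rho_{j+1}\leq J^{-2}\delta,\qquad J^2\delta\leq\rho_j\leq J^{-4}s_y.
\end{align}
Consider the $j$-th bump of $y$, with frame matrices $A,B$. Condition on everything except its second seed $H$. By Lemma \ref{lem:local}, (\ref{eq:cell}) and (\ref{eq:gaps}), changing $H$ does not affect $I'$ and moves $u(y)$ by at most $\eta_y/2$. Thus the largest value of $I'I_y(\eta_y/2)$ over all $H$ is at most $2^k$ times the smallest value of $I_S$.

By (\ref{eq:det}) and (\ref{eq:gaps}), both $x$ and $y$ lie in the region where the bump is affine. Therefore $G(x)-G(y)$ is the sum of $aAHB(x-y)$, a term that does not depend on $H$, and the contribution of the later layers. The latter has norm at most $4\rho_{j+1}\leq\eta$. By Lemma \ref{lem:bump}, the conditional probability of $\mathcal D$ is at most
\begin{align*}
\frac{C\eta^k}{(\omega a)^k\,|\det A|\,|B(x-y)|^k}.
\end{align*}
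The matrices $A,B$ do not depend on $x$ or $H$. The formula for the volume of an ellipsoid in polar coordinates gives $\int_{\delta\leq|h|<2\delta}|Bh|^{-k}dh=C/|\det B|$. By (\ref{eq:det}), (\ref{eq:amp}) and (\ref{eq:case2}), the points $x$ belonging to $y$ contribute at most
\begin{align*}
C(\omega a)^{-k}F(S)\leq C(J/\ell)^{k/2}(\log J)^{2k}F(S).
\end{align*}
Adding the two cases proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:overlap} for $d=k\geq2$]
Write $\int dS$ for $\sum_{q\geq0}\frac1{q!}\int dx_1\cdots dx_q$, where $S=\{x_1,\ldots,x_q\}\subset[1,n+1)^k$, and set $z=2^k\nu$. Integrate over the shifts $\zeta_x$ in (\ref{eq:expand}) and apply Lemma \ref{lem:coarse} at each point. This gives
\begin{align}\label{eq:cont}
\E(1+\nu)^{N(f,g)}\leq\int\nu^{|S|}\,\E\prod_{y\in S}I_y(1)\,dS\leq\int z^{|S|}F(S)\,dS.
\end{align}
We build up $S$ from coarse to fine scales. For $t\geq0$ let $r_t=2^{-t}r$. For $r_t$-separated $S$ define the present and the future cost of insertions,
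\begin{align*}
\cR_t(S)=\sum_{y\in S}w(r_t,s_y(S)),\qquad\Psi_t(S)=\sum_{t'>t}\cR_{t'}(S).
\end{align*}
By (\ref{eq:total}) each point contributes at most $\Theta'$ to either quantity. Adding a point that keeps $S$ $r_t$-separated therefore increases each of them by at most $C_0\Theta'$, for a constant $C_0\geq1$. Set
\begin{align*}
\cZ_t=\int_{S\ r_t\text{-separated}}z^{|S|}F(S)\,e^{\Psi_t(S)/\Theta'}\,dS.
\end{align*}

We show $\cZ_t\leq\cZ_{t-1}$ provided that $ze^{C_0}C_0\Theta'\leq1/2$, which is our assumption $\nu\leq c/\Theta$. Every $r_t$-separated set has a maximal $r_{t-1}$-separated subset $S'$. Add the remaining $q$ points to $S'$ in any order. Each of them has distance in $[r_t,2r_t)$ from the current set. Applying Lemma \ref{lem:insert} $q$ times, we obtain
\begin{align*}
\cZ_t\leq\int_{S'\ r_{t-1}\text{-separated}}z^{|S'|}F(S')\,e^{\Psi_t(S')/\Theta'}\sum_{q\geq0}\frac{(ze^{C_0})^q}{q!}\prod_{i=0}^{q-1}\big(\cR_t(S')+iC_0\Theta'\big)\,dS'.
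\end{align*}
By (\ref{eq:series}) the series is at most $\exp(\cR_t(S')/\Theta')$. Since $\Psi_t+\cR_t=\Psi_{t-1}$, we get $\cZ_t\leq\cZ_{t-1}$.

By monotone convergence, the right side of (\ref{eq:cont}) is at most $\sup_t\cZ_t=\cZ_0$. If $S$ is $r$-separated, each of its points has a coefficient in $h_r'$ that does not affect the other points. So $F(S)\leq(Cr^{-k})^{|S|}$. Together with $\Psi_0(S)\leq\Theta'|S|$ this gives $\cZ_0\leq\exp(C\nu n^kr^{-k})$.
\end{IEEEproof}

\section{Conclusion}

We determined how far a Lipschitz structure in multiple measurements compensates for strong Gaussian noise, for well conditioned dictionaries and patterns that are visible on a full grid of sensors. If the measurement space has the larger dimension, the localization error is polynomial in the noise level. If the parameter space has the larger dimension, no number of sensors gives a nontrivial order of accuracy once the amplitude is below a constant. For equal dimensions $k\geq2$ the error on large grids is $\exp(\lambda^{-2/k+o(1)})$, and a polynomial time algorithm attains this rate. A power of $\log(1/\lambda)$ in the exponent remains undetermined. Redundant dictionaries, irregular sensor positions and patterns with unknown domain are natural next steps.

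\end{document}
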